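# A Darling–Erdős-type CUSUM-procedure for functional data in increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standardized CUSUM test for a change in the mean of a functional time series, computed from $d$ estimated long run principal components. Its Gumbel limit is known for fixed $d$ and separated eigenvalues. We prove a Gumbel limit, with a single normalization, for dimensions ranging from a constant to a power of the sample size $n$. The result needs four moments and polynomially decaying dependence, and no separation of the eigenvalues. If the splits $\ell\le k\le n-\ell$ are scanned, the limit holds when $d=o(\ell\log\log n)$, and this condition cannot be weakened. We also determine the dimension at which the classical normalizing constants fail.

## 1 Introduction

A standard way to test for a change in the mean of a sequence of curves is to project the curves on $d$ principal components and apply a multivariate CUSUM test (Berkes et al., 2009). When every split of the sample is standardized, the maximal CUSUM has an extreme value limit of the kind found by Darling & Erdős (1956). For i.i.d. vectors of fixed dimension, see Horváth (1993) and Dierickx & Einmahl (2018).

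Our starting point is Torgovitski (2014), who proved this limit for weakly dependent curves and estimated long run principal components. There $d$ is fixed. The conditions on the estimates are verified under four moments, exponentially decaying dependence and $\lambda_1>\dots>\lambda_{d+1}$, where the $\lambda_j$ are the long run eigenvalues. Torgovitski (2015) admits repeated eigenvalues in CUSUM tests but keeps the gap $\lambda_d>\lambda_{d+1}$.

Growing dimensions have been treated in neighbouring settings. Fremdt et al. (2014) consider unweighted CUSUMs of i.i.d. curves under conditions on the eigenvalue spacings. Chan et al. (2013) prove Darling–Erdős theorems for independent panels. The closest recent result we know is Theorem 3(ii) of Wang et al. (2026), on a bias-corrected quadratic CUSUM of dependent $d$-vectors. It permits $d\gg n$. It requires sub-Gaussian data, stretched-exponential dependence rates, summability of cumulants up to order eight across coordinates, trimming at a power of $n$, and $d\gg(\log\log n)^7$. No subspace is estimated there.

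This article makes the following contributions.

1. We prove one Darling–Erdős theorem for bounded and for growing $d$, with no restriction on the dependence between the scores of different components (Theorem 3.1).
2. We show that its condition $d=o(\ell\log\log n)$ is sharp (Theorem 3.2). Without trimming the threshold is thus $\log\log n$. The classical constants fail earlier, at $\sqrt{\log\log n}/\log\log\log n$ (Proposition 3.3).
3. Our main result, Theorem 4.1, extends these statements to estimated components for $d\le n^\alpha$, without any spectral gap. It covers $\lambda_d=\lambda_{d+1}$, where the population subspace is not even identified. The exponent $\alpha>0$ is small and we do not optimize it. Given a gap, we obtain an explicit range.

**Notation.** We write $|\cdot|$ for the norm of $L^2[0,1]$, the Euclidean norm and the Hilbert–Schmidt norm, and $|\cdot|_{op}$ for the operator norm. Further, $\|X\|_q=(E|X|^q)^{1/q}$ and $\Lambda=\log\log n$. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $d$.

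We observe $X_i=\mu_i+Y_i\in L^2[0,1]$, $1\le i\le n$, with centered stationary errors. We test $H_0:\mu_1=\dots=\mu_n$ against
$$H_A:\ \mu_i=\mu_1+\Delta\,1\{i>\lfloor n\theta\rfloor\},\qquad \Delta\ne0,\quad 0<\theta<1 .$$

Section 2 contains the dependence conditions. Section 3 treats the test with known eigenstructure and Section 4 the estimated case. The proofs are collected in Section 5.

## 2 Weakly dependent time series

A *Bernoulli shift* is a sequence $\xi_i=f(\dots,\varepsilon_{i+1},\varepsilon_i,\varepsilon_{i-1},\dots)$ in a separable Hilbert space, where the $\varepsilon_i$ are i.i.d. For a centered shift and $m\ge0$ put
$$\xi_i^{[m]}=E[\xi_i\mid\varepsilon_l,\ |l-i|<m],\qquad \delta_q(\xi,m)=\|\xi_0-\xi_0^{[m]}\|_q .$$
In particular, $\delta_q(\xi,0)=\|\xi_0\|_q$.

**Assumption (M).** $\{Y_i\}$ is a centered Bernoulli shift with $\delta_4(Y,m)\lesssim(1+m)^{-\gamma}$ for some $\gamma>2$.

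This is $L^4$-$m$-approximability (Hörmann & Kokoszka, 2010) with rate $m^{-\gamma}$, in the two-sided form of Torgovitski (2014). The long run covariance operator $\mathcal C=\sum_{r\in\mathbb Z}E[Y_0\otimes Y_r]$ is then positive and of trace class. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues and $v_1,v_2,\dots$ orthonormal eigenfunctions.

**Definition 2.1.** Let $d=d_n$. A centered Bernoulli shift $\xi$, which may depend on $n$, is *$d$-regular* if
$$\delta_4(\xi,m)\le c_0\sqrt d\,(1+m)^{-\gamma},\qquad m\ge0,$$
with $c_0$ independent of $n$.

**Assumption (R).** $\lambda_d>0$, and $\{\mathcal WY_i\}$ is $d$-regular, where $\mathcal W=(\mathcal C+\lambda_d)^{-1/2}$.

**Remark 2.2.** For fixed $d$ with $\lambda_d>0$, (R) follows from (M). For growing $d$, Minkowski's inequality gives (R) if the $v_j$ form a basis and
$$\|\langle Y_0-Y_0^{[m]},v_j\rangle\|_4\lesssim\lambda_j^{1/2}(1+m)^{-\gamma},\qquad \sum_{j>d}\lambda_j\lesssim d\lambda_d .$$
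The second bound holds for $\lambda_j\asymp j^{-s}$ with $s>1$ and for $\lambda_j\asymp e^{-sj}$ with $s>0$. Ties are allowed.

## 3 The testing procedure

For a sequence $x_1,\dots,x_n$ and $1\le k<n$, define $V_k$ and the weights $c_{ki}$ by
$$V_k(x)=\Big(\frac n{k(n-k)}\Big)^{1/2}\sum_{i\le k}(x_i-\bar x_n)=\sum_{i\le n}c_{ki}x_i .$$
Throughout, $\ell=\ell_n$ is an integer with $1\le\ell\le n^\vartheta$ for a fixed $\vartheta<1$. The statistic is
$$T_n=\max_{\ell\le k\le n-\ell}\Big(\sum_{j\le d}\frac{\langle V_k(X),v_j\rangle^2}{\lambda_j}\Big)^{1/2}.$$
For $\ell=1$ it is the statistic of Torgovitski (2014). Put
$$\Psi(r)=\frac{(r^2-d)\,r^{d-2}e^{-r^2/2}}{2^{d/2}\,\Gamma(d/2)} .$$
This function appears in the tail expansion of Vostrikova (1981) for fixed $d$. Let $r_n$ be the largest solution of $\Psi(r)\log(n/\ell)=1$, and let $a_n=r_n-d/r_n$.

**Assumption (D).** $d=o(\ell\log\log n)$.

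**Theorem 3.1.** *Let (M), (R) and (D) hold. Then under $H_0$, for all $x\in\mathbb R$,*
$$\lim_{n\to\infty}P\big(a_n(T_n-r_n)\le x\big)=\exp(-2e^{-x}).\tag{3.1}$$

The choice $\ell=d$ always satisfies (D), so every $d\le n^\vartheta$ is covered. The next theorem shows that (D) is necessary for (3.1) to hold throughout the class given by (M) and (R).

**Theorem 3.2.**

*(a) There is an i.i.d. sequence with all moments finite, satisfying (M) and (R) for every $d_n$, such that under $H_0$ the sequence $a_n(T_n-r_n)$ is not tight whenever (D) fails.*

*(b) If $\ell=1$ and $\liminf d/\Lambda>0$, there is a Gaussian MA(1) sequence satisfying (M) and (R) such that $a_n(T_n-r_n)\to\infty$ in probability under $H_0$.*

The classical constants are $a_n^\circ=(2\Lambda)^{1/2}$ and $b_n^\circ=2\Lambda+\frac d2\log\Lambda-\log\Gamma(d/2)$.

**Proposition 3.3.** *Under the assumptions of Theorem 3.1 with $\ell=1$, the variable $a_n^\circ T_n-b_n^\circ$ has the limit law in (3.1) if and only if $d=o(\sqrt\Lambda/\log\Lambda)$.*

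## 4 Estimation of the eigenstructure

We use the lag-window estimator of Horváth et al. (2013),
$$\hat{\mathcal C}=\frac1n\sum_{i,j\le n}K\Big(\frac{i-j}h\Big)(X_i-\bar X_n)\otimes(X_j-\bar X_n).$$

**Assumption (K).** $K$ is symmetric, compactly supported and of bounded variation, with $|K(x)-1|\lesssim|x|$. The bandwidth satisfies $h\asymp n^\beta$ for some $\beta\in(0,1)$.

The Bartlett, Parzen, flat-top and truncated kernels all qualify. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the largest eigenvalues of $\hat{\mathcal C}$, with any measurable choice of orthonormal eigenfunctions $\hat v_j$. Define $\hat T_n$ as $T_n$ with $(\hat\lambda_j,\hat v_j)$ in place of $(\lambda_j,v_j)$, and set $\hat T_n=\infty$ if $\hat\lambda_d\le0$.

**Theorem 4.1.** *There is $\alpha=\alpha(\beta)>0$ with the following property. Let (M), (R), (D) and (K) hold, and suppose that*

*(i) $d\le n^\alpha$, or*

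*(ii) $d^{3/2}\big(\sqrt{h/n}+1/h\big)\sqrt{\log n}\lesssim1-\lambda_{d+1}/\lambda_d$.*

*Then under $H_0$, for all $x\in\mathbb R$,*
$$\lim_{n\to\infty}P\big(a_n(\hat T_n-r_n)\le x\big)=\exp(-2e^{-x}),$$
*and Proposition 3.3 holds for $\hat T_n$. Condition (D) remains sharp: for $d\le n^\alpha$, Theorem 3.2 holds for $\hat T_n$.*

**Remark 4.2.** For $h\asymp n^{1/3}$, condition (ii) admits $d\le n^{2/9-\epsilon}$ if $\lambda_j=e^{-sj}$, and $d\le n^{2/15-\epsilon}$ if $\lambda_j=j^{-s}$.

For fixed $d$ and $\ell=1$, case (i) gives the limit of Torgovitski (2014) for this estimator. Polynomial dependence rates replace exponential ones, and only $\lambda_d>0$ is required of the spectrum. Bounded variation of $K$ is our one additional requirement. For a known eigenstructure and fixed $d$, that paper needs only moments of order greater than two, whereas we use four throughout.

The idea in case (i) is that the fluctuation of $\hat{\mathcal C}$ breaks ties at random, and does so almost independently of the CUSUM path. Gaussian limits on multiple eigenspaces go back to Anderson (1963), and asymptotic normality of $\hat{\mathcal C}$ is due to Berkes et al. (2016). We need a quantitative version that holds jointly with the path (Lemma 5.9).

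**Proposition 4.3.** *Let (M) and (K) hold, with $\int K>0$ and $d=o(n/h)$. Then $a_n(\hat T_n-r_n)\to\infty$ in probability under $H_A$.*

## 5 Proofs

We write $\pi$ for the Prokhorov distance between the laws of two random vectors, and $s_k=\log(k/(n-k))$.

### 5.1 The Gaussian case

Let $U$ be the stationary Ornstein–Uhlenbeck process in $\mathbb R^d$ with covariance $e^{-|s-t|/2}I$. If $z_1,\dots,z_n$ are i.i.d. $N(0,I)$, then $(V_k(z))_k$ has the law of $(U(s_k))_k$. Exponential limits for hitting times of a fixed diffusion are classical (Newell, 1962). Here we need uniformity in $d$.

**Lemma 5.1.** *For every sequence $d_n$, the root $r_n$ exists for large $n$, and $r_n-\sqrt d\asymp a_n\asymp\sqrt\Lambda$. If $L_n/\log(n/\ell)\to c\in[0,\infty)$, then*
$$P\Big(\sup_{0\le s\le L_n}|U(s)|<r_n+x/a_n\Big)\to\exp(-ce^{-x}).$$

*Proof.* Let $f$ and $F$ be the density and distribution function of $|U(0)|$, and put $a(t)=t-d/t$. Then $\Psi=af/2$ and $(\log f)'=-a-1/t$. Stirling's formula gives $f(\sqrt d)\asymp1$. For $t=\sqrt d+z$ with $z>0$ we have $z\le a(t)\le2z$ and $1\le a'(t)\le2$. Hence, uniformly in $d$,
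$$e^{-z^2-z}\lesssim f(t)\lesssim e^{-z^2/2},\qquad(\log\Psi)'(t)=-a(t)\big(1+O(z^{-2})\big).$$
This proves the first assertion. It also shows that $\Psi(r)\log(n/\ell)\to e^{-x}$ for $r=r_n+x/a_n$.

Put $m(t)=2\int_{\sqrt d}^tF/f$. The function $y\mapsto m(|y|)$ is smooth. The generator of $U$ acts on radial functions as $(f\varphi')'/(2f)$, so it maps $m$ to $1$.

Fix a large $z_0$. Since $f$ is log-concave, $F/f$ is increasing, and therefore
$$|m(t)|\le C(z_0)|t-\sqrt d|\qquad\text{for }t\le\sqrt d+z_0 .$$
Also $E(|U(0)|-\sqrt d)^2\le\operatorname{Var}(|U(0)|^2)/d=2$. Thus for $t\ge\sqrt d+z_0$,
$$m'=Fa/\Psi=(1+O(z_0^{-2}))(1/\Psi)' .$$
Letting $n\to\infty$ and then $z_0\to\infty$, we obtain
$$m(r)\Psi(r)\to1,\qquad E|\varphi(|U(0)|)|\to0,\qquad\text{where }\varphi(t)=m(t\wedge r)/m(r).$$

Let $\tau=\inf\{s\ge0:|U(s)|\ge r\}$, $\lambda>0$ and $\rho=\lambda/m(r)$. Itô's formula for $e^{-\rho s}(1+\lambda\varphi(|U(s)|))$ up to time $\tau$ gives
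$$(1+\lambda)Ee^{-\rho\tau}=1+\lambda E\varphi(|U(0)|)-\lambda\rho\,E\int_0^\tau e^{-\rho s}\varphi(|U(s)|)\,ds .$$
By stationarity the right side tends to $1$. So $\tau/m(r)$ is asymptotically standard exponential. ∎

### 5.2 Moment inequalities

Let $\Phi^{(l)}$ be the variable $\Phi$ with $\varepsilon_l$ replaced by an independent copy. Following Wu (2005), put $\Theta(\xi)=\sum_l\|\xi_0-\xi_0^{(l)}\|_4$. Since $\|\xi_0-\xi_0^{(l)}\|_4\le2\delta_4(\xi,|l|)$, a $d$-regular shift has $\Theta(\xi)\lesssim\sqrt d$. Scalar versions of the next lemma are in Liu & Wu (2010).

**Lemma 5.2.** *For centered shifts $\xi,\xi'$ of the same innovations and deterministic arrays $c$ and $\mathbf a$,*
$$\Big\|\sum c_i\xi_i\Big\|_4\lesssim\Theta(\xi)|c|,\qquad\Big\|\sum a_{ij}(\xi_i\otimes\xi_j'-E\,\xi_i\otimes\xi_j')\Big\|_2\lesssim\Theta(\xi)\Theta(\xi')|\mathbf a| .$$

*Proof.* Let $\mathcal F_l=\sigma(\varepsilon_j,j\le l)$. The martingale differences of a variable $\Phi$ are $E[\Phi-\Phi^{(l)}\mid\mathcal F_l]$. Burkholder's inequality in Hilbert space therefore gives
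$$\|\Phi-E\Phi\|_q^2\lesssim\sum_l\|\Phi-\Phi^{(l)}\|_q^2,\qquad q=2,4 .$$
Young's convolution inequality now yields the first bound. For the quadratic form,
$$\Phi-\Phi^{(l)}=\sum_i(\xi_i-\xi_i^{(l)})\otimes\sum_ja_{ij}\xi_j'+\sum_j\Big(\sum_ia_{ij}\xi_i^{(l)}\Big)\otimes(\xi_j'-\xi_j'^{(l)}).$$
Apply Hölder's inequality, then the first bound to the inner sums, and then Young's inequality. ∎

Write $S_I=\sum_{i\in I}\xi_i$ and $S_k=S_{[1,k]}$. We use the decomposition of Gordin (1969). Suppose $\bar\delta=\sum_m\delta_q(\xi,m)<\infty$ for $q=2$ or $q=4$, and put
$$G_k=\sum_{j>k}E[\xi_j\mid\mathcal F_k]-\sum_{j\le k}\big(\xi_j-E[\xi_j\mid\mathcal F_k]\big),\qquad D_k=\xi_k+G_k-G_{k-1}.$$
The $j$-th term of $G_k$ has norm at most $2\delta_q(\xi,|j-k|)$, so $\|G_0\|_q+\|D_0\|_q\lesssim\bar\delta$. Moreover, $D_k=\sum_j(E[\xi_j\mid\mathcal F_k]-E[\xi_j\mid\mathcal F_{k-1}])$ is a martingale difference. With $M_k=D_1+\dots+D_k$, the inequalities of Doob and Burkholder give
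$$S_k=M_k+G_0-G_k,\qquad\big\|\max_{k\le m}|S_k|\big\|_q\lesssim\bar\delta\sqrt m.\tag{5.1}$$

Now let $\xi$ be $d$-regular. Truncate the series for $G_0$ at $|j|<m/2$ and replace $\xi_j$ by $\xi_j^{[\lfloor m/2\rfloor]}$. This shows
$$\delta_4(G,m)+\delta_4(D,m)\lesssim\sqrt d\,(1+m)^{1-\gamma}.\tag{5.2}$$
Time reversal preserves regularity, and $|V_k|\le|S_k|/\sqrt k+|S_n-S_k|/\sqrt{n-k}$. Applying (5.1) on dyadic ranges, we get
$$\big\|\max_{k<n}|V_k(\xi)|\big\|_4\lesssim\sqrt d\,(\log n)^{1/4}.\tag{5.3}$$

Call an $\mathbb R^p$-valued shift *standard* if it is $d$-regular with long run covariance $I$. In that case $\operatorname{Cov}D_0=I$, by (5.1). For an interval $I$ put $S_I^*=E[S_I\mid\varepsilon_l,\,l\in I]$.

**Lemma 5.3.** *Let $\xi$ be standard in $\mathbb R^p$, and put $I_t=((t-1)b,tb]$ and $\zeta_t=S^*_{I_t}/\sqrt b$. The $\zeta_t$ are i.i.d. Their covariance $\Sigma_b$ satisfies*
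$$|\Sigma_b-I|+|\operatorname{tr}\Sigma_b-p|\lesssim d/\sqrt b .$$
*The remainder $R_t=S_{I_t}/\sqrt b-\zeta_t$, viewed as a shift of the blocks of innovations, satisfies $\|R_0\|_4+\Theta(R)\lesssim\sqrt{d/b}$.*

*Proof.* For every interval $I$,
$$\|S_I-S_I^*\|_4\le2\sum_{i\in I}\delta_4(\xi,\operatorname{dist}(i,I^c))\lesssim\sqrt d .$$
Resampling the block $u$, with $|u|\ge2$, leaves $\zeta_0$ unchanged. It changes $S_{I_0}$ by at most $2b\,\delta_4(\xi,(|u|-1)b)$ in $L^4$. Summing over $u$ bounds $\Theta(R)$. Finally, $\|\zeta_1-M_b/\sqrt b\|_4\lesssim\sqrt{d/b}$, both vectors have $L^4$-norm $O(\sqrt d)$, and $M_b/\sqrt b$ has covariance $I$. ∎

For a random vector $X$ put $[X]=|E\,X^{\otimes4}|^{1/4}\le\|X\|_4$. For independent $X,X'$ we have $E\langle X,X'\rangle^4=\langle EX^{\otimes4},EX'^{\otimes4}\rangle$. Hence
$$\|\langle X,X'\rangle\|_4\le[X][X'],\tag{5.4}$$
with equality if $X'$ is a copy of $X$. If $(X_i')$ is an independent copy of $(X_i)$, Hölder's inequality gives
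$$|E\,X_1\otimes\dots\otimes X_4|^2=E\prod_i\langle X_i,X_i'\rangle\le\prod_i[X_i]^2 .$$
By multilinearity, $[\,\cdot\,]$ therefore satisfies the triangle inequality.

**Lemma 5.4.** *Let $\xi$ be standard in $\mathbb R^d$, and put $Q_k=|S_k|^2-kd$.*

*(a) $\|\max_{k\le m}|Q_k|\|_2\lesssim m\sqrt d+d\sqrt m$.*

*(b) For $m\ge d$, $[M_m]+[S_m]+[S_m^*]\lesssim d^{1/4}\sqrt m$.*

*(c) For $\delta,y\in(0,1]$ and $k\ge d/\delta^2$,*
$$P\Big(\max_{k\le j\le(1+\delta)k}\Big|\frac{Q_j}j-\frac{Q_k}k\Big|>y\sqrt d\Big)\lesssim\delta^2y^{-4}.$$

*Proof.* (a) By (5.2) and $\gamma>2$, the centered shifts $|D_i|^2-d$ and $D_i\otimes D_i-I$ have $\sum_m\delta_2\lesssim d$. By (5.1), the maxima of their first $m$ partial sums are $O(d\sqrt m)$ in $L^2$.

Let $\Phi_k$ be $D_{k+1}$ or $G_k$. Write $M_k=D_k+\sum_rM^{(r)}$. Here $r=1,2,4,\dots$ runs up to $k$, and $M^{(r)}$ collects the $D_i$ with $i\ge1$ and $r\le k-i<2r$. The vector $M^{(r)}$ has covariance at most $rI$ and is independent of $\Phi_k^{[r]}$. By (5.2),
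$$\|\langle M^{(r)},\Phi_k\rangle\|_2\lesssim\sqrt{rd}+d\,r^{3/2-\gamma}.$$
Summing over $r$ gives $\|\langle M_k,\Phi_k\rangle\|_2\lesssim\sqrt{kd}+d$. Now
$$Q_k=2\sum_{i<k}\langle M_i,D_{i+1}\rangle+\sum_{i\le k}(|D_i|^2-d)+2\langle M_k,G_0\rangle-2\langle M_k,G_k\rangle+|G_0-G_k|^2 .$$
Doob's inequality handles the first term, and the second was treated above. The third is at most $2|G_0|\max_k|M_k|$. For the last two, bound the squared maximum by the sum of squares.

(b) Put $A=\sum_{i\le m}D_i\otimes D_i$. Then $\|A\|_2\lesssim m\sqrt d+d\sqrt m\lesssim m\sqrt d$. Let primes denote an independent copy. Apply Burkholder's inequality to $M$ given $M'$, and then to $A^{1/2}M'$ given $A$:
$$[M_m]^8=E\langle M_m,M_m'\rangle^4\lesssim E|A^{1/2}M_m'|^4\lesssim E\langle A,A'\rangle^2\le\|A\|_2^4\lesssim m^4d^2 .$$
The vectors $S_m$ and $S_m^*$ differ from $M_m$ by $O(\sqrt d)$ in $L^4$.

(c) Let $m=\lfloor\delta k\rfloor$, so that $m\ge d$. For $k\le j\le k+m$,
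$$k\Big|\frac{Q_j}j-\frac{Q_k}k\Big|\le\delta|Q_k|+\big||S_j-S_k|^2-(j-k)d\big|+2|\langle S_k,S_j-S_k\rangle| .$$
By (a), the maxima of the first two terms are $O(\delta k\sqrt d)$ in $L^2$.

For the third term put $S_j^+=E[S_j-S_k\mid\varepsilon_l,\,l>k]$. Then
$$\big\|\max_j|S_j-S_k-S_j^+|\big\|_4\le2\sum_i\delta_4(\xi,i)\lesssim\sqrt d .$$
So we may pass to $\max_j|\langle S_k^*,S_j^+\rangle|$ at an $L^2$-cost of $O(d\sqrt k)=O(\delta k\sqrt d)$. The two factors are now independent. We can thus replace $S_k^*$ by a copy $S'$ independent of everything else, and then return from $S_j^+$ to $S_j-S_k$ at the same cost. By (5.1), Doob's inequality, (5.4) and (b),
$$\big\|\max_j|\langle S',S_j-S_k\rangle|\big\|_4\lesssim[S']\big([M_m]+m^{1/4}\|G_0\|_4\big)\lesssim\sqrt\delta\,k\sqrt d .$$
Markov's inequality completes the proof. ∎

### 5.3 Gaussian comparison

We use Lindeberg's method for multilinear maps, as in Rotar' (1979) and Mossel et al. (2010).

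**Lemma 5.5.** *Let $\zeta_1,\dots,\zeta_N,\zeta_1',\dots,\zeta_N'$ be independent and centered, with $\operatorname{Cov}\zeta_t=\operatorname{Cov}\zeta_t'$. Let $\Phi$ take values in $\mathbb R^L$ and be affine in each of its $N$ arguments. Let $\Delta_t$ and $\Delta_t'$ be the increments of $\Phi(\zeta_1,\dots,\zeta_{t-1},\cdot,\zeta_{t+1}',\dots,\zeta_N')$ from $0$ to $\zeta_t$ and from $0$ to $\zeta_t'$. Then*
$$\pi(\Phi(\zeta),\Phi(\zeta'))\lesssim(L^3B)^{1/4},\qquad B=\sum_tE\big(|\Delta_t|^3+|\Delta_t'|^3\big).$$

*Proof.* Fix a Borel set and $\epsilon>0$. Convolve the indicator of its $\epsilon/2$-neighbourhood with a smooth product density supported in a centered cube of diameter $\epsilon$. The resulting function lies between the indicators of the set and of its $\epsilon$-neighbourhood. Its third directional derivatives are $O((L/\epsilon)^3)$.

Exchange the arguments one at a time and expand to second order. The first two conditional moments of $\Delta_t$ and $\Delta_t'$ agree, so $\pi\lesssim\epsilon+(L/\epsilon)^3B$. Now optimize over $\epsilon$. ∎

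For $\xi$ standard in $\mathbb R^d$ put
$$q_k=\frac{|V_k(\xi)|^2-d}{\sqrt d},\qquad\tilde q(s)=\frac{|U(s)|^2-d}{\sqrt d}.$$
Let $\bar Q$ be the analogue of $Q$ for the reversed sample. The analysis of variance identity gives
$$\sqrt d\,q_k=\frac{Q_k}k+\frac{\bar Q_{n-k}}{n-k}-\frac{Q_n}n.\tag{5.5}$$
The point of the next lemma is that its condition on $k_0$ and $k_1$ is linear in $d$.

**Lemma 5.6.** *Let $\omega$ be a large integer. Let $k_0\le k_1$ satisfy $\min(k_0,n-k_1)\ge d\omega^{144}$ and $s_{k_1}-s_{k_0}\le\omega$. Then*
$$\pi\Big(\max_{k_0\le k\le k_1}q_k,\ \sup_{s_{k_0}\le s\le s_{k_1}}\tilde q(s)\Big)\lesssim1/\omega .$$

*Proof. Step 1: a grid.* Put $b=d\omega^{72}$ and $\delta=\omega^{-6}$. Choose a set $\mathcal G$ of $O(\omega^7)$ multiples of $b$, running from $b\lfloor k_0/b\rfloor$ to $b\lceil k_1/b\rceil$, whose consecutive points $k<k'$ satisfy $s_{k'}-s_k\le\delta/2$. Then $k'/k$ and $(n-k)/(n-k')$ are at most $1+\delta$.

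By (5.5) and Lemma 5.4(c), the probability that $q$ oscillates by more than $1/\omega$ on some cell is $O(\omega^7\delta^2\omega^4)=O(1/\omega)$. The same holds for $\tilde q$ by Kolmogorov's chaining argument, since $E|\tilde q(s)-\tilde q(t)|^4\lesssim|s-t|^2$ uniformly in $d$. It remains to compare the maxima over $\mathcal G$.

*Step 2: independent blocks.* Let $N=\lfloor n/b\rfloor$. Use the blocks $I_t$ of Lemma 5.3 for $t<N$, and put $I_N=((N-1)b,n]$ and $\zeta_N=S_{I_N}^*/|I_N|^{1/2}$. For $k\in\mathcal G$, the number $w_{kt}=c_{ki}|I_t|^{1/2}$ does not depend on $i\in I_t$, and
$$\sum_tw_{kt}^2=1,\qquad|w_{kt}|\lesssim\omega^{-36}.$$
Lemmas 5.2–5.4 give
$$\Big\|V_k-\sum_tw_{kt}\zeta_t\Big\|_4\lesssim\omega^{-36},\qquad[\zeta_t]\lesssim d^{1/4},$$
$$\big|E|\zeta_t|^2-d\big|\lesssim\sqrt d\,\omega^{-36},\qquad\operatorname{Var}|\zeta_t|^2\lesssim d .$$
Expand the square, recalling that $\|V_k\|_4\lesssim\sqrt d$. The diagonal sum $\sum_tw_{kt}^2(|\zeta_t|^2-d)$ is $O(\sqrt d\,\omega^{-36})$ in $L^2$, and so is the sum of the cross terms containing $\zeta_N$. Therefore
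$$\|q_k-\Phi_k(\zeta)\|_2\lesssim\omega^{-36},\qquad\Phi_k(\zeta)=d^{-1/2}\sum_{t\ne u;\ t,u<N}w_{kt}w_{ku}\langle\zeta_t,\zeta_u\rangle .$$

For Gaussian data, the same bound relates $\tilde q(s_k)$ to $\Phi_k(z)$ with i.i.d. standard normal $z_t$. Put $\zeta_t'=\Sigma_b^{1/2}z_t$. Then
$$\|\Phi_k(z)-\Phi_k(\zeta')\|_2\lesssim|\Sigma_b-I|/\sqrt d\lesssim\omega^{-36}.$$
By a union bound, all these errors are at most $1/\omega$ on $\mathcal G$, outside an event of probability $O(1/\omega)$.

*Step 3: exchange.* We have $[\zeta_t']^4\le3|\Sigma_b|^2\lesssim d$. Condition on the $t$-th argument and apply the Marcinkiewicz–Zygmund inequality and (5.4). This shows that the $k$-th coordinates of $\Delta_t$ and $\Delta_t'$ are $O(|w_{kt}|)$ in $L^4$. Hence $B\lesssim|\mathcal G|^{3/2}\omega^{-36}$, and Lemma 5.5 gives
$$\pi(\Phi(\zeta),\Phi(\zeta'))\lesssim(\omega^{31.5-36})^{1/4}\le1/\omega .\qquad∎$$

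### 5.4 Proofs for Section 3

**Proposition 5.7.** *Let $\xi$, possibly depending on $n$, be standard in $\mathbb R^d$, and let (D) hold. Then (3.1) holds for $\max_{\ell\le k\le n-\ell}|V_k(\xi)|$.*

*Proof.* The event in (3.1) is $\{\max q_k\le y_n(x)\}$, where
$$y_n(x)=\frac{(r_n+x/a_n)^2-d}{\sqrt d}.$$
By Lemma 5.1, $y_n(x)\gtrsim\sqrt\Lambda$ and $y_n'(x)\gtrsim\Lambda^{-1/2}$, locally uniformly in $x$. So Prokhorov errors of order $o(\Lambda^{-1/2})$ do not affect the limit.

Put $\omega_1=\lceil\Lambda^2\rceil$, $\omega_2=\lceil2\log n\rceil$ and $k_i=\max(\ell,d\omega_i^{144})$. By (D), $\log(k_1/\ell)=O(\log\Lambda)$ and $\log(k_2/\ell)=O(\Lambda)$.

The range $[k_2,n-k_2]$ has $s$-length $(2+o(1))\log(n/\ell)$. Lemma 5.6 with $\omega_2$ and Lemma 5.1 give the limit $\exp(-2e^{-x})$ on this range.

The range $[k_1,k_2]$ has $s$-length $O(\Lambda)$. Lemma 5.6 with $\omega_1$ and Lemma 5.1 with $c=0$ show that an exceedance there has probability $o(1)$.

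For $k\le n/4$, Lemma 5.4(a) and (5.5) give $E\max_{k\le j\le2k}q_j^2\lesssim1+d/k$. Summing over $k=2^i\ell\le k_1$,
$$P\Big(\max_{\ell\le k\le k_1}q_k>y_n(x)\Big)\lesssim\frac{\log\Lambda+d/\ell}\Lambda ,$$
which tends to zero by (D). The right end of the sample is treated by time reversal. ∎

**Proof of Theorem 3.1.** The vectors $\xi_i=(\langle Y_i,v_j\rangle/\sqrt{\lambda_j})_{j\le d}$ are images of $\mathcal WY_i$ under an operator of norm at most $\sqrt2$. They are therefore standard, and Proposition 5.7 applies. ∎

**Proof of Theorem 3.2.** Let $N_i$ be i.i.d. centered Gaussian curves with covariance eigenvalues $\lambda_j=2^{-j}$. Both examples below satisfy (M), and they satisfy (R) by Remark 2.2.

(a) Take $Y_i=\rho_iN_i$, with independent standard normal scalars $\rho_i$. The squared statistic at $k=\ell$ is distributed as
$$\chi_d^2\Big\{\Big(1-\frac\ell n\Big)\frac{\chi_\ell^2}\ell+\frac\ell n\cdot\frac{\chi_{n-\ell}^2}{n-\ell}\Big\},$$
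with three independent chi-square variables. For each $A\ge0$, the central limit theorem and the unbounded support of $\chi_m^2$ give
$$\inf_mP\big(\chi_m^2/m\ge1+2A/\sqrt m\big)>0 .$$
So with probability at least some $p(A)>0$ we have $T_n^2\ge d(1+A/\sqrt\ell)$. By concavity this implies
$$T_n-\sqrt d\ge(\sqrt{1+A}-1)\sqrt{d/\ell}.$$
If (D) fails, then $d/\ell\gtrsim\Lambda$ along a subsequence, while $r_n-\sqrt d\lesssim\sqrt\Lambda$. For large $A$ we get $P(T_n\ge r_n+1)\ge p(A)$ along that subsequence. Since $a_n\to\infty$, tightness fails.

(b) Take $Y_i=N_i+A(N_i-N_{i-1})$, which has the same long run covariance as $N_i$. The squared statistic at $k=1$ has the law of $((1+A)^2+A^2+o(1))\chi_d^2$. Here $d\to\infty$ and $r_n\lesssim\sqrt d$. So for large $A$, $P(T_n\ge r_n+1)\to1$. ∎

**Proof of Proposition 3.3.** Put $B=b_n^\circ-2\Lambda$. By Stirling's formula,
$$B=\tfrac d2\log(2e\Lambda/d)+\tfrac12\log d+O(1).$$
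Since $d=o(\Lambda)$, we have $d=o(B)$ and $B=o(\Lambda)$. The number $y=r_n^2/2\asymp\Lambda$ solves
$$y=\Lambda+B+\tfrac d2\log(y/\Lambda)+o(1).$$
Hence $y=\Lambda+B(1+o(1))$. Substituting once more gives $y=\Lambda+B+o(B^2/\Lambda)+o(1)$.

For $r^\circ=b_n^\circ/a_n^\circ$ we have $(r^\circ)^2/2=\Lambda+B+B^2/(4\Lambda)$. As $a_n\sim a_n^\circ\sim r_n\sim r^\circ$, it follows that
$$a_n^\circ T_n-b_n^\circ=(1+o(1))\,a_n(T_n-r_n)-(1+o(1))\frac{B^2}{4\Lambda}+o(1).$$
So the classical limit holds exactly when $B=o(\sqrt\Lambda)$, which is equivalent to $d\log\Lambda=o(\sqrt\Lambda)$. Only (3.1) was used about $T_n$. ∎

### 5.5 Proofs for Section 4

Until the last proof we work under $H_0$. Both statistics are scale invariant, so we take $\lambda_d=1$. Let
$$\mathbf K=\big(n^{-1}K((i-j)/h)\big)_{i,j\le n},\qquad\sigma=|\mathbf K|\asymp\sqrt{h/n},\qquad\mathcal C'=\sum_{i,j}\mathbf K_{ij}Y_i\otimes Y_j .$$
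We claim that
$$|\mathcal W(E\mathcal C'-\mathcal C)\mathcal W|\lesssim d/h,\quad\|\mathcal W(\mathcal C'-E\mathcal C')\mathcal W\|_2\lesssim d\sigma,\quad\|\mathcal W(\hat{\mathcal C}-\mathcal C')\mathcal W\|_2\lesssim d\sigma^2.\tag{5.6}$$
Approximating both factors at range $\lfloor|r|/2\rfloor$ shows that $|E\,\mathcal WY_0\otimes\mathcal WY_r|\lesssim d(1+|r|)^{-\gamma}$. This lag enters $E\mathcal C'-\mathcal C$ with a coefficient $O(|r|/h)$, which gives the first bound. The second is Lemma 5.2. The third follows by expanding the centering and using Lemma 5.2, since the row sums of $\mathbf K$ are $O(\sigma^2)$.

The next lemma is a relative perturbation bound, in the spirit of Jirak & Wahl (2023).

**Lemma 5.8.** *Let $\mathcal B\ge-1/2$ be compact and symmetric, with leading eigenpairs $(\nu_j,e_j)$. Put*
$$\mathcal E=(\mathcal B+1)^{-1/2}(\hat{\mathcal C}-\mathcal B)(\mathcal B+1)^{-1/2},\qquad\eta=|\mathcal E| .$$
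*Let $J$ be a finite set with $\nu_j\ge1/2$ on $J$, and let $\Pi$ project on the span of $\{e_j:j\in J\}$. Suppose that, for some $g\in(0,1]$, we have $|\nu_j-\nu|\ge g(\nu_j+1)$ for all $j\in J$ and all $\nu$ in the spectrum of $\mathcal B$ on $\ker\Pi$. If $\eta/g$ is below an absolute constant, then $|\hat\lambda_j-\nu_j|\le\eta(\nu_j+1)$ on $J$, and*
$$\sum_{j\in J}\hat\lambda_j^{-1}\big|(\mathcal B+1)^{1/2}(1-\Pi)\hat v_j\big|^2\lesssim(\eta/g)^2.\tag{5.7}$$
*Moreover, for every $x$,*
$$\Big|\Big(\sum_{j\in J}\frac{\langle x,\hat v_j\rangle^2}{\hat\lambda_j}\Big)^{1/2}-\Big(\sum_{j\in J}\frac{\langle x,e_j\rangle^2}{\nu_j}\Big)^{1/2}\Big|\lesssim\frac\eta g\,\big|(\mathcal B+1)^{-1/2}x\big|.\tag{5.8}$$

*Proof.* We have $(1-\eta)(\mathcal B+1)\le\hat{\mathcal C}+1\le(1+\eta)(\mathcal B+1)$. The max–min principle gives the eigenvalue bound.

Let $W$ have columns $w_j=\hat\lambda_j^{-1/2}(\mathcal B+1)^{1/2}\hat v_j$, $j\in J$. Put $\mathcal S=\mathcal B(\mathcal B+1)^{-1}$, so that $|\mathcal S|_{op}\le1$. Then
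$$W^*(1+\mathcal E)W=\operatorname{diag}(1+1/\hat\lambda_j),\qquad(\hat\lambda_j-\mathcal B)w_j=(\mathcal B+1)\mathcal Ew_j,\qquad W^*(\mathcal S+\mathcal E)W=I .$$
The first identity gives $|W|_{op}\lesssim1$. On $\ker\Pi$ we have $(\nu+1)/|\hat\lambda_j-\nu|\lesssim1/g$. So the second identity gives $|(1-\Pi)W|\lesssim|\mathcal EW|/g\lesssim\eta/g$, which is (5.7). By the third, the square matrix $\mathcal S^{1/2}\Pi W$ has singular values $1+O(\eta/g)$.

Put $x'=(\mathcal B+1)^{-1/2}x$. The first root in (5.8) equals $|W^*x'|$, and
$$W^*x'=(\mathcal S^{1/2}\Pi W)^*\mathcal B^{-1/2}\Pi x+W^*(1-\Pi)x' .$$
This proves (5.8). ∎

Let $\Xi$ denote a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent centered normals, with variance $2$ on the diagonal and $1$ off it.

**Lemma 5.9.** *Let $\xi$ be standard in $\mathbb R^p$ with $p\lesssim d$, and let $\mathcal G\subset\{1,\dots,n-1\}$ be nonempty. Put*
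$$V=(V_k(\xi))_{k\in\mathcal G},\qquad H=\sigma^{-1}\sum_{i,j}\mathbf K_{ij}(\xi_i\otimes\xi_j-E\,\xi_i\otimes\xi_j).$$
*If $\Xi$ is independent of $V$, then*
$$\pi\big((V,H),(V,\Xi)\big)\lesssim(d|\mathcal G|)^Cn^{-c},$$
*where $C,c>0$ depend only on $\beta$.*

*Proof.* Call an error *small* if it has a bound of the stated form. Take the blocks of Lemma 5.3 with $b=\lceil\sqrt h\,\rceil$, and put $N=\lfloor n/b\rfloor$ and $m=\lceil\sqrt N\,\rceil$. The blocks with $m<t\le N-m$ are *central*. Sums over $t$ and $u$ below run over central blocks.

*Step 1: the path.* For all $k$ we have $|c_{ki}|\le\min(i,n+1-i)^{-1/2}$. In the part of $V_k$ outside the central blocks, take the conditional expectation given all non-central innovations, and call the result $V_k^e$. The $L^4$-error is $O(\sqrt{d/(mb)})$. Indeed, indices within $mb/2$ of the central range have weights $O((mb)^{-1/2})$, and the others contribute $O(\sqrt d\,(mb)^{1-\gamma})$.

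At most one central block carries a nonconstant weight $c_{ki}$. Freezing that weight costs $O(\sqrt{d/m})$. By Lemmas 5.2 and 5.3, $V_k$ therefore equals
$$V_k^e+\sum_tw_{kt}\zeta_t,\qquad\text{with }\sum_tw_{kt}^2\lesssim1,\quad|w_{kt}|\le m^{-1/2},$$
up to a small error. The vector $V^e$ is independent of the central $\zeta_t$.

*Step 2: the quadratic form.* Put $\mathbf K'_{ij}=n^{-1}K((t-u)b/h)$ if $i\in I_t$ and $j\in I_u$ for central $t\ne u$, and $\mathbf K'_{ij}=0$ otherwise.

Since $K$ has bounded variation, its oscillations over the intervals $[(r-1)b/h,(r+1)b/h]$, $r\in\mathbb Z$, have bounded sum. So rounding to blocks contributes $O(b/n)$ to $|\mathbf K-\mathbf K'|^2$. The diagonal blocks contribute $O(b/n)$, and the non-central rows and columns contribute $O(mbh/n^2)$. Hence
$$|\mathbf K-\mathbf K'|^2/\sigma^2\lesssim b/h+m/N .$$
Apply Lemma 5.2 first to $\xi$ and then to the block shifts $\zeta$ and $R$. Up to a small error,
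$$H=\sum_{t,u}a_{tu}\zeta_t\otimes\zeta_u,\qquad a_{tu}=\frac b{n\sigma}K\Big(\frac{(t-u)b}h\Big)1\{t\ne u\}.$$
Here $|\mathbf a|-1$ is small, $\sum_ua_{tu}^2\lesssim1/N$, and $|\mathbf a|_{op}\le\max_t\sum_u|a_{tu}|\lesssim\sigma$.

*Step 3: Gaussian blocks.* The pair obtained in Steps 1 and 2 is affine in each $\zeta_t$. Conditionally on $V^e$, Lemma 5.5 replaces $\zeta_t$ by $\Sigma_b^{1/2}z_t$, with
$$B\lesssim(d|\mathcal G|)^{3/2}m^{-1/2}+d^3N^{-1/2}.$$
Dropping $\Sigma_b^{1/2}$ causes a further small error, by Lemma 5.3. We arrive at $V''=(V_k^e+\sum_tw_{kt}z_t)_k$ and $\sum a_{tu}z_t\otimes z_u$.

*Step 4: independence.* Let $P_0$ project on the orthogonal complement of the $|\mathcal G|$ vectors $(w_{kt})_t$, and put $\mathbf a'=P_0\mathbf aP_0$. Then $|\mathbf a-\mathbf a'|\lesssim|\mathcal G|^{1/2}\sigma$. By Lemma 5.2 we may pass to the centered quadratic form $H''$ with matrix $\mathbf a'$. Since the $z_t$ are Gaussian, $H''$ is independent of $V''$.

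Diagonalizing $\mathbf a'$ shows that $H''$ has the law of $\sum_t\kappa_t(z_t\otimes z_t-I)$, where $\sum\kappa_t^2=|\mathbf a'|^2$ and $|\kappa_t|\lesssim\sigma$. The matrices $z_t\otimes z_t-I$ have the covariance of $\Xi$. By Lemma 5.5, $\pi(H'',|\mathbf a'|\Xi)$ is small. So are $|\mathbf a'|-1$ and $\pi(V'',V)$, and the triangle inequality finishes the proof. ∎

For a symmetric matrix $M$, a *leading projection* of rank $r$ is a maximizer of $\langle R,M\rangle$ over the orthogonal projections $R$ of rank $r$. The next lemma replaces the gap condition. It uses Gaussian smoothing of a convex maximum, a device from online learning (Abernethy et al., 2014).

**Lemma 5.10.** *Let $M_0$ be a deterministic symmetric $p\times p$ matrix, and let $R$ be a leading projection of rank $r$ of $M=M_0+\Xi$. For each $\epsilon>0$ there is a random variable $Z$ with $EZ\lesssim p^{5/2}\sqrt\epsilon$ and the following property. Whenever $|M'-M|\le\epsilon$, every leading projection $R'$ of rank $r$ of $M'$ satisfies $|R'-R|\le Z$.*

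*Proof.* The function $\psi(M)=\max_R\langle R,M\rangle$ is convex and $\sqrt p$-Lipschitz. For a symmetric $e$ with $|e|=1$ and $t>0$,
$$t\langle R',e\rangle\le\psi(M'+te)-\psi(M'),\qquad-t\langle R,e\rangle\le\psi(M-te)-\psi(M).$$
Add these inequalities, and do the same for $-e$. This gives
$$t|\langle R'-R,e\rangle|\le\psi(M+te)+\psi(M-te)-2\psi(M)+2\sqrt p\,\epsilon .$$
The function $t\mapsto E\psi(M+te)$ is a $\sqrt p$-Lipschitz function convolved with $N(0,2)$, so its second derivative is at most $\sqrt p$. The right side therefore has mean at most $\sqrt p\,(t^2+2\epsilon)$. Take $t=\sqrt\epsilon$ and sum over an orthonormal basis of the symmetric matrices. ∎

**Proof of Theorem 4.1.** *Case (ii).* Apply Lemma 5.8 with $\mathcal B=\mathcal C$, $J=\{1,\dots,d\}$ and $g=(1-\lambda_{d+1})/2$. By (5.6), $\eta=O_P(d(\sigma+1/h))$. Now (5.3) and (5.8) give
$$\hat T_n-T_n=O_P\big((\log n)^{-1/4}\big)=o_P(1/a_n),\tag{5.9}$$
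and Theorem 3.1 yields the limit.

Relation (5.9) does not use (D). The examples in Theorem 3.2 satisfy (ii) when $d\le n^\alpha$ and $\alpha$ is small. This proves the sharpness assertion.

*Case (i).* Call a quantity *negligible* if it is $O_P(d^Cn^{-c})$ for some $C,c>0$ depending only on $\beta$. Finitely many such quantities occur below. We choose $\alpha$ so small that each of them is $O_P(n^{-\alpha})$, and hence $o_P(1/a_n)$.

*Step 1: a cluster of eigenvalues.* We perturb around $\mathcal B=E\mathcal C'$, because the bias of $\hat{\mathcal C}$ may exceed its fluctuation. By (5.6), $\mathcal B+1$ lies between $(1\pm O(d/h))(\mathcal C+1)$. It follows that
$$\nu_d=1+O(d/h),\qquad|(\mathcal B+1)^{-1/2}x|\lesssim|\mathcal Wx|,\qquad\eta=O_P(d\sigma).$$
By (R) and (5.1), $\sum_j\lambda_j/(\lambda_j+1)=\operatorname{tr}\mathcal{WCW}\lesssim d$. So fewer than $c_1d$ of the $\nu_j$ exceed $1/2$, for some integer constant $c_1$.

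Put $\tau=\sigma^{1/4}$. Let $J=\{j_0+1,\dots,p\}$ be the longest run of indices containing $d$ in which successive $\nu_j$ differ by at most $\tau/(c_1d)$. Then $p<c_1d$, and $|\nu_j-\nu_d|\le\tau$ on $J$. Both $J$ and $\{1,\dots,j_0\}$ satisfy the separation condition of Lemma 5.8 with $g=\tau/(4c_1d)$. Thus
$$\eta/g=O_P(d^2\sigma^{3/4})\qquad\text{and}\qquad\sigma^{-1}(\eta/g)^2=O_P(d^4\sigma^{1/2})$$
are both negligible.

Put $A_0x=(\langle x,e_j\rangle/\sqrt{\nu_j})_{j\le p}$. Then $|A_0x|\lesssim|\mathcal Wx|$ and $A_0\mathcal CA_0^*=I+O(d/h)$. Hence
$$\xi_i=(A_0\mathcal CA_0^*)^{-1/2}A_0Y_i$$
is standard in $\mathbb R^p$. Let $H$ be the matrix of Lemma 5.9 for this $\xi$, and let $H_J$ be its $J\times J$ block.

*Step 2: reduction to the cluster.* Let $M=(\langle\hat{\mathcal C}e_i,e_j\rangle)_{i,j\in J}$ and $O=(\langle e_i,\hat v_j\rangle)_{i,j\in J}$, and put $u_j=(1-\Pi)\hat v_j$. Then
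$$(O^*O)_{jl}=\delta_{jl}-\langle u_j,u_l\rangle,$$
$$(O^*MO)_{jl}=\hat\lambda_j\delta_{jl}-(\hat\lambda_j+\hat\lambda_l)\langle u_j,u_l\rangle+\langle u_j,\hat{\mathcal C}u_l\rangle .$$
We have $\hat{\mathcal C}=(\mathcal B+1)^{1/2}(\mathcal S+\mathcal E)(\mathcal B+1)^{1/2}$. So by (5.7), the terms involving the $u_j$ have Hilbert–Schmidt norm $\lesssim(\eta/g)^2$. Let $\tilde O$ be the orthogonal polar factor of $O$, and put $\tilde M=\tilde O\operatorname{diag}(\hat\lambda_j)\tilde O^*$. It follows that
$$|O-\tilde O|+|M-\tilde M|\lesssim(\eta/g)^2 .$$
On $J$ we have $\nu_j=1+O(\tau+d/h)$, and $\|H\|_2\lesssim d$. With (5.6) this gives
$$\sigma^{-1}\tilde M=M_0+H_J+\text{negligible},\qquad M_0=\sigma^{-1}\operatorname{diag}(\nu_j)_{j\in J}.\tag{5.10}$$

Let $\hat R$ project on the first $d-j_0$ columns of $\tilde O$. It is a leading projection of $\tilde M$. By (5.7), the vector $(\langle x,\hat v_j\rangle/\hat\lambda_j^{1/2})_{j\in J}$ differs from $\tilde O^*(A_0x)_J$ by $O(\tau+\eta/g)|\mathcal Wx|$. Combine this with (5.8) for $\{1,\dots,j_0\}$ and with (5.3). We obtain
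$$\hat T_n=\max_{\ell\le k\le n-\ell}|(I_{j_0}\oplus\hat R)V_k(\xi)|+\text{negligible}.\tag{5.11}$$

*Step 3: a grid.* Put $\delta=n^{-c/(2C)}$, with $c$ and $C$ from Lemma 5.9. Choose $\mathcal G\subset[\ell,n-\ell]$ containing both endpoints, such that consecutive points $k<k'$ are either adjacent integers or satisfy $s_{k'}-s_k\le\delta$. A greedy choice gives $|\mathcal G|\lesssim\delta^{-1}\log n$.

In a cell of the second kind, $k'-k\lesssim\delta\min(k,n-k)$. Since
$$V_j=n^{-1/2}\big(e^{-s_j/2}S_j-e^{s_j/2}(S_n-S_j)\big),$$
(5.1) gives $\|\max_{k\le j\le k'}|V_j-V_k|\|_4\lesssim\sqrt{d\delta}$. The maximum over all such cells is $O_P(\sqrt d\,(\delta\log n)^{1/4})$. So restricting $\max_k|PV_k(\xi)|$ to $\mathcal G$ has a negligible effect, uniformly over all orthogonal projections $P$.

*Step 4: decoupling.* By the theorem of Strassen (1965), two laws at Prokhorov distance less than $\epsilon$ can be coupled so that the variables differ by more than $\epsilon$ with probability at most $\epsilon$. By Lemma 5.9, an enlarged probability space therefore carries independent $V'$ and $\Xi$ such that $V'$ has the law of $V$ and $|V-V'|+|H-\Xi|$ is negligible.

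Let $R$ be a leading projection of rank $d-j_0$ of $M_0+\Xi_J$, chosen as a measurable function of $\Xi$. By (5.10), with probability tending to one,
$$|\sigma^{-1}\tilde M-M_0-\Xi_J|\le d^{C'}n^{-c'}$$
for some $C',c'>0$ depending only on $\beta$. Lemma 5.10 then shows that $|\hat R-R|$ is negligible. Together with (5.3), (5.11) and Step 3, this gives
$$\hat T_n=\max_{k\in\mathcal G}|PV_k'|+\text{negligible},\qquad P=I_{j_0}\oplus R .$$
The projection $P$ has rank $d$ and is independent of $V'$.

For any deterministic sequence of rank $d$ projections $P_n$, the shift $P_n\xi$ is standard in the range of $P_n$. By Proposition 5.7 and Step 3, (3.1) holds for $\max_{k\in\mathcal G}|P_nV_k'|$. Since the sequence is arbitrary, the convergence is uniform over projections. Conditioning on $P$ completes the proof of the limit.

In both cases, the proof of Proposition 3.3 now applies to $\hat T_n$ without change. ∎

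**Proof of Proposition 4.3.** We use the alignment of $\hat v_1$ with the change, observed by Horváth et al. (2014) and applied in Torgovitski (2014). Write $X_i-\bar X_n=Y_i-\bar Y_n+u_i\Delta$, where $u$ is the centered indicator of $\{i>\lfloor n\theta\rfloor\}$.

The sequence $Y$ is $1$-regular, so the argument for (5.6) shows that the noise part of $\hat{\mathcal C}$ is $O_P(1)$. The entries of $\mathbf Ku$ are $O(h/n)$, so the cross terms are $O_P(h/\sqrt n)$ by Lemma 5.2. Finally, $u^*\mathbf Ku/h\to\theta(1-\theta)\int K$. Hence, in probability,
$$\hat{\mathcal C}/h\to\theta(1-\theta)\Big(\int K\Big)\Delta\otimes\Delta,\qquad n^{-1/2}V_{\lfloor n\theta\rfloor}(X)\to-\sqrt{\theta(1-\theta)}\,\Delta .$$
The first component alone gives $\hat T_n^2\ge(1+o_P(1))\,n/(h\int K)$. On the other hand, $r_n^2\lesssim d+\Lambda=o(n/h)$. ∎
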